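# A Theory of Uncertainty Sampling with Applications to Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learners that hold a prior over a class of VC dimension $d$ and request each label with a probability $\varphi(u)$ determined by its posterior uncertainty $u$. Query by Committee is the case $\varphi(u)=2u(1-u)$. We determine exactly which of these learners improve on the $1/n$ rate of passive learning for every VC class, data distribution and prior. They are those for which $\varphi(v)/\varphi(u)$ lies, up to constants, between two positive powers of $v/u$. For such $\varphi$, the expected error rates after $0,1,2,\ldots$ labels sum to $O(d)$, and the learner verifies accuracy $\varepsilon$ with $o(1/\varepsilon)$ labels. For every other $\varphi$, there is a problem of VC dimension at most three on which no halting rule achieves $o(1/\varepsilon)$. In particular, Query by Committee needs no assumption on its information gain to improve on the passive rate. We also show that its error is polynomially smaller than $1/n$ at most label budgets. Finally, in a hierarchical Bayesian model, learners who run it on successive tasks and share their data do as well in the long run as if they ran it with the true prior, without requesting any label for the sake of transfer.

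## 1 Introduction

A learner who has solved many related tasks acquires a prior over the targets it is likely to meet. Yang, Hanneke and Carbonell [YHC13] showed that this knowledge has a particular value in active learning. Given the prior, a learner on any VC class can reach expected error $\varepsilon$, and know that it has done so, with $o(1/\varepsilon)$ labels. Passive learners can need $\Omega(1/\varepsilon)$ labels, and so can self-verifying active learners without the prior.

Their algorithm uses the prior only to set a label budget. The queries are chosen by a prior-independent method that estimates probabilities of shattering [Han12]. The usual way to use a prior is much simpler: compute the posterior and ask about the points on which it is uncertain. This paper asks when that strategy works.

### 1.1 Uncertainty Sampling and Query by Committee

Uncertainty sampling [LG94] and Query by Committee (QBC) [SOS92] are among the oldest active learning methods. QBC scans unlabeled examples, draws two classifiers from the posterior for each, and requests the label if they disagree. Freund, Seung, Shamir and Tishby [FSST97] proved that its error decreases exponentially if the expected information gain of its queries stays above a constant. This condition fails even for simple priors on intervals. Indeed, [YHC13] remark that QBC can use $\Omega(1/\varepsilon)$ labels, and point to the lack of a general analysis when the gain is allowed to vanish.

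We analyze QBC for arbitrary priors, together with every rule whose query probability is a nondecreasing function of uncertainty. There is a dichotomy (Theorem 1). If the function behaves like a power, the expected errors are summable, with a bound depending only on the function and the VC dimension. Otherwise the rule fails to achieve $o(1/n)$ on some problem. QBC is on the good side, so its choice of queries is never an obstacle to $o(1/\varepsilon)$. It suffices to halt when the posterior risk reaches $\varepsilon$, in place of the more conservative halting rule of [FSST97].

We then take up a second aim of [YHC13], that transfer should be a by-product of learning. Their method spends up to $d$ additional labels per task on estimating the prior. We show that, in a hierarchical Bayesian model, the queries QBC makes for its own purposes already reveal all that QBC needs to know about the prior.

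### 1.2 Outline of the paper

Section 2 gives definitions and discusses earlier work. Section 3 proves the dichotomy. Section 4 measures the improvement, both in expectation and on typical runs. Section 5 gives the application to transfer learning.

## 2 Definitions and Related Work

A *learning problem* consists of a distribution $\mathcal D$ on a Borel space $\mathcal X$, a class $\mathbb C$ of classifiers $h:\mathcal X\to\{-1,+1\}$ with VC dimension $1\le d<\infty$, and a prior $\pi$ on $\mathbb C$. We assume that $\mathbb C$ is indexed by a standard Borel space with $(h,x)\mapsto h(x)$ measurable, so all quantities below are universally measurable. Write $\rho(h,g)=\mathcal D(h\ne g)$. Integrals without a named measure are with respect to $\mathcal D$.

The target is $h^*\sim\pi$. The learner sees an independent stream $X_1,X_2,\ldots$, i.i.d. $\mathcal D$, and may request labels $h^*(X_i)$. After $n$ requests, let $V_n$ be the set of classifiers consistent with the answers. The posterior is $\pi_n=\pi(\cdot\mid V_n)$, and $\hat h_n$ denotes its majority vote. The *uncertainty* and the *posterior risk* are
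$$u_n(x)=\min_{y}\pi_n(\{h:h(x)=y\}),\qquad L_n=\int u_n .$$
Thus $L_n$ is the conditional expectation of $\rho(\hat h_n,h^*)$ given the observations, and no classifier does better. Each $u_n(x)$ is the minimum of two martingales, so $L_n$ is a supermartingale.

An *acquisition function* is a nondecreasing $\varphi:[0,\frac12]\to[0,1]$ with $\varphi(u)>0$ for $u>0$. In *$\varphi$-sampling*, a learner holding $n$ labels requests the label of the next stream point $X_i$ when $U_i\le\varphi(u_n(X_i))$, where the $U_i$ are independent and uniform on $[0,1]$. Its next query therefore has density $\varphi(u_n)/Z_n$ with respect to $\mathcal D$, where $Z_n=\int\varphi(u_n)$. If $L_n=0$, sampling ends and all quantities keep their values.

The self-verifying algorithm $\mathcal A_\varphi$ halts at $\tau_\varepsilon=\min\{n:L_n\le\varepsilon\}$ and returns $\hat h_{\tau_\varepsilon}$. As in [YHC13], an algorithm is *correct* if its expected error is at most $\varepsilon$, and $SC(\mathcal A,\varepsilon,\mathcal D,\pi)$ is its expected number of requests. We write QBC for the case $\varphi(u)=2u(1-u)$.

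Call $\varphi$ *power-like* if there are $\alpha,\beta>0$ and $K\ge1$ such that
$$K^{-1}(v/u)^{\alpha}\le\frac{\varphi(v)}{\varphi(u)}\le K(v/u)^{\beta}\qquad\text{for all }0<u\le v\le\tfrac12 .\tag{1}$$
This is the condition of positive and finite Matuszewska indices from the theory of regular variation [BGT87]. It holds for QBC, for the binary entropy of $u$, and for every positive power of these. It fails for $\mathbb 1[u>0]$, the Bayesian form of disagreement-based sampling [CAL94]. It also fails for softmax rules $\varphi(u)\propto e^{\lambda u}$ and for $e^{-1/u}$.

### 2.1 Relation to Existing Theoretical Work

Passive learning with a known prior has risk $O(d/n)$ [HKS94], and this order is attained. For thresholds on $[0,1]$ with uniform $\mathcal D$ and $\pi$, the optimal passive risk is $1/(2n+4)$. As in [YHC13], our benchmark is this general rate, rather than the passive rate of each individual prior.

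In the minimax sense, active learning offers little improvement for many classes [Das05, HY15]. For each fixed target, however, specially designed algorithms achieve $o(1/n)$ on every VC class [BHV10, Han12], and [HKMV24] classify the possible target-dependent rates. These results do not apply to uncertainty sampling.

Existing analyses of uncertainty-based rules are of a different kind. Rates for QBC are given in terms of the information gain [FSST97] or a shrinkage coefficient [TD18]. Greedy splitting approximates the optimal policy for labeling a finite pool, within a factor that grows with the pool [Das04, GK11]. Convergence results for linear predictors appear in [RB22], and randomized power and softmax rules are compared experimentally in [KFA+23]. We know of no earlier proof that such a rule achieves $o(1/n)$ for all priors on all VC classes.

Our upper bound measures a version space by the number of ways it labels a random sample. This idea descends from the shattering probabilities of [Han12], which were used as potentials for prediction with abstention in [GHMS23] and, in weighted form, in [BEG+26]. Lemmas 1 and 2 belong to that line of argument. Those algorithms compute their potentials, whereas ours appears only in the analysis.

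For transfer, [YHC13, YHC15] estimate the prior from $d$ random labels per task, assuming a totally bounded family of priors. Section 5 uses the hierarchical model of [Bax97], and an information-counting argument similar in spirit to that of [RV16] for posterior sampling.

## 3 Which Acquisition Functions Improve on Passive Learning

Suppose the target is positive on exactly one of $b$ cells of equal mass, chosen uniformly. Every learner then spends order $b$ labels at risk of order $1/b$, gaining only order $(\log b)/b$ bits per label. Such a search contributes a constant to $\sum_nL_n$. The next theorem implies that, under a power-like rule, all searches of this kind together contribute $O(d)$.

**Theorem 1.** *For an acquisition function $\varphi$, the following are equivalent.*

1. *$\varphi$ is power-like.*
2. *There is $C_\varphi<\infty$ such that $\varphi$-sampling has $\sum_{n\ge0}\mathbb E[L_n]\le C_\varphi d$ on every learning problem.*
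3. *On every learning problem, $\varphi$-sampling has $\mathbb E[L_n]=o(1/n)$.*
4. *On every learning problem, $SC(\mathcal A_\varphi,\varepsilon,\mathcal D,\pi)=o(1/\varepsilon)$.*

*When these hold, $\int_0^1SC(\mathcal A_\varphi,\varepsilon,\mathcal D,\pi)\,\mathrm d\varepsilon\le C_\varphi d$. For QBC one may take $C_\varphi=310$. When they fail, there is a problem with $d\le3$ on which no correct algorithm that chooses its queries by $\varphi$-sampling has sample complexity $o(1/\varepsilon)$.*

The linear dependence on $d$ is optimal. If $\mathcal D$ is uniform on $d$ shattered points and their labels are uniform, every learner has $\sum_nL_n\ge(d+1)/4$.

The upper bound rests on three lemmas. Lemma 1 shows that most points have a label that would substantially shrink the version space. Lemma 2 bounds how often such labels can occur. Lemma 3 shows that a power-like rule meets them at a rate proportional to its risk.

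For $V\subseteq\mathbb C$, let $V^{x,y}=\{h\in V:h(x)=y\}$. Let $\Phi_m(V)$ be the expected number of distinct label vectors that $V$ realizes on $m$ i.i.d. points from $\mathcal D$. Put $m_j=2^{j+2}d$. For nonempty $V$, the *level* of $x$ is
$$\ell_V(x)=\min\Big\{j\ge1:\ \min_y\Phi_{m_j}(V^{x,y})\le\tfrac34\Phi_{m_j}(V)\Big\}.$$
The *light label* of $x$ is the minimizing $y$ at $j=\ell_V(x)$, with ties broken toward $+1$.

**Lemma 1.** *For every nonempty version space $V$ and $j\ge1$, we have $\mathcal D(\ell_V>j)\le2^{-j}$.*

*Proof.* Put $m=m_j$. Consider the label vectors of $V$ on $m+1$ random points, and join two vectors if they differ in exactly one coordinate. For a class of VC dimension at most $d$, this graph has at most $d$ times as many edges as vertices [HLW94]. Deleting the last coordinate reduces the number of vectors by the number of edges in that coordinate. By exchangeability,
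$$\Phi_{m+1}(V)-\Phi_m(V)\le\frac{d}{m+1}\Phi_{m+1}(V).$$
Rearranging gives
$$\Phi_{m+1}(V)-\Phi_m(V)\le\frac{d}{m+1-d}\Phi_m(V)\le2^{-j-1}\Phi_m(V).$$
The left side is the integral of the nonnegative function $x\mapsto\Phi_m(V^{x,+1})+\Phi_m(V^{x,-1})-\Phi_m(V)$. This function exceeds $\Phi_m(V)/2$ wherever $\ell_V(x)>j$. Markov's inequality completes the proof. □

Call request $n+1$, made at a point $x$, a *surprise of level $j$* if $\ell_{V_n}(x)=j$ and the answer is the light label.

**Lemma 2.** *Every run contains at most $11dj$ surprises of level $j$.*

*Proof.* The sequence $\Phi_{m_j}(V_n)$ is nonincreasing, and it is at least $1$ because $h^*\in V_n$. By Sauer's lemma [Sau72], it starts at no more than $(em_j/d)^d$. Each surprise of level $j$ multiplies it by at most $3/4$. Hence their number is at most $d(1+(j+2)\ln2)/\ln(4/3)\le11dj$. □

**Lemma 3.** *Let $\varphi$ satisfy (1), and put $\kappa=\frac12\min\{\alpha,1/\beta\}$. Let $u:\mathcal X\to[0,\frac12]$ have $L=\int u>0$, and let $\ell:\mathcal X\to\mathbb N$ satisfy $\mathcal D(\ell>j)\le2^{-j}$ for all $j$. Then*
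$$L\int\varphi(u)\le10K^2\int u\,\varphi(u)\,2^{-\kappa\ell}.$$
*For QBC, this holds with $\kappa=\frac12$ and with $2+\sqrt2$ in place of $10K^2$.*

*Proof.* Put $w=2^{\kappa\ell}\ge1$, $J=\int u\varphi(u)/w$, and $t=L/5$. Both $w^{1/\alpha}$ and $w^\beta$ are at most $2^{\ell/2}$. Comparison with a geometric variable gives
$$\int2^{\ell/2}\le\sum_{j\ge1}2^{-j/2}=1+\sqrt2<\tfrac52 .$$

We claim that, pointwise,
$$u\le t\,w^{1/\alpha}+\frac{K\,u\varphi(u)}{w\,\varphi(t)},\qquad \varphi(u)\le Kw^\beta\varphi(t)+\frac{u\varphi(u)}{w\,t}.$$
For the first inequality, if $u>tw^{1/\alpha}$ then (1) gives $\varphi(u)\ge w\varphi(t)/K$. For the second, the first term suffices when $u\le wt$, by (1) and monotonicity, and the second suffices otherwise.

Integrating the first inequality gives $L\le L/2+KJ/\varphi(t)$, so $\varphi(t)\le2KJ/L$. Integrating the second then gives
$$\int\varphi(u)\le\tfrac52K\varphi(t)+5J/L\le10K^2J/L .$$

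For QBC, let $v=u(1-u)$, so that $v^2\le uv$ and $u^2\le2uv$. Applying Cauchy–Schwarz to each factor,
$$\int u\int v\le\sqrt2\int w\int\frac{uv}{w}\le(2+\sqrt2)\int\frac{uv}{w}.\qquad\square$$

*Proof (Theorem 1, upper bounds).* Assume (1). Let $W_n=2^{-\kappa j}$ if request $n+1$ is a surprise of level $j$, and $W_n=0$ otherwise. By Lemma 2, on every run,
$$\sum_nW_n\le11d\sum_{j\ge1}j2^{-\kappa j}.$$
Either label of $x$ has posterior probability at least $u_n(x)$. This applies in particular to the light label. So when $L_n>0$, Lemmas 1 and 3 give
$$\mathbb E[W_n\mid\text{first $n$ requests and answers}]\ge\frac1{Z_n}\int\varphi(u_n)\,u_n\,2^{-\kappa\ell_{V_n}}\ge\frac{L_n}{10K^2}.$$
Summing over $n$ proves statement 2. For QBC the constant is $11(2+\sqrt2)\sum_jj2^{-j/2}<310$.

Statement 2 implies statement 3 because $\mathbb E[L_n]$ is nonincreasing. Moreover,
$$\int_0^1\tau_\varepsilon\,\mathrm d\varepsilon=\sum_{n\ge0}\min_{i\le n}L_i\le\sum_{n\ge0}L_n,$$
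which gives the integral bound. Finally, $\tau_\varepsilon$ is nonincreasing in $\varepsilon$, so $\varepsilon\,\mathbb E[\tau_\varepsilon]\le\int_0^\varepsilon\mathbb E[\tau_s]\,\mathrm ds\to0$. This is statement 4. □

### 3.1 Necessity of the Growth Condition

The remaining claims follow from one construction.

**Lemma 4.** *If $\varphi$ is not power-like, there are a learning problem with $d\le3$ and integers $n_j\to\infty$ such that, for each $j$, $\varphi$-sampling satisfies*
$$\mathbb P\Big(L_n\ge\frac1{256\,n_j}\text{ for all }n\le n_j\Big)\ge\frac18 .$$

*Proof.* Call $\varphi$ *flat* if for every $R>1$ there is $u\in(0,\frac12]$ with $\varphi(u)\le2\varphi(u/R)$. Call it *steep* if the ratios $\varphi(2^{-i})/\varphi(2^{-i-1})$ are unbounded. If $\varphi$ is not flat, iteration and monotonicity give the left inequality of (1). If it is not steep, they give the right inequality. So $\varphi$ is flat or steep.

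*The problem.* We will choose powers of two $k_j\ge128$ and $b_j\ge1$ inductively. Take an infinite rooted tree in which each node of depth $j-1$ has $k_j$ children. Put
$$M_j=k_1\cdots k_j,\quad M_0=1,\qquad p_j=2^{-j-1},\qquad r_j=2^{-j}/M_{j-1}.$$
Let $\mathcal X$ be the disjoint union of $[0,1)$ and the non-root nodes. On $[0,1)$, let $\mathcal D$ be half of Lebesgue measure. Give each node of depth $j$ mass $p_j/M_j=r_j/(2k_j)$. The proper descendants of a node of depth $j-1$ then have total mass $r_j$. For $j\ge2$, that node itself also has mass $r_j$.

A classifier in $\mathbb C$ is positive exactly on one infinite path from the root and on one interval, possibly empty. Paths shatter no two nodes and intervals shatter no three points, so $d\le3$.

Under $\pi$, the path $\omega_0,\omega_1,\ldots$ moves to a uniformly random child at each step. Independently, the interval is empty with probability $1/2$. With probability $p_j$, it is a uniformly random *$j$-cell*, meaning one of the $b_j$ equal subintervals partitioning $[0,1)$. The path and the interval remain independent under every posterior.

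*Two observations.* Fix $j$. Call the children of $\omega_{j-1}$ *candidates*. A candidate is *touched* once it or one of its descendants has been queried. Let $E$ be the event that the interval is empty and $\omega_j$ is not among the first $k_j/2$ candidates touched.

Condition on an empty interval, on $\omega_{j-1}$, and on all $(X_i,U_i)$. Until $\omega_j$ is touched, the run agrees with the run in which all nodes of depth at least $j$ are answered $-1$. That run does not depend on $\omega_j$, which is uniform among the candidates. Hence $\mathbb P(E)\ge1/4$.

Let $F_n$ be the event that the interval is empty and that, after $n$ requests, at most $k_j/2$ candidates are touched and $\omega_j$ is not one of them. This event is determined by $h^*$ and the first $n$ requests. Given these, the next query still has density $\varphi(u_n)/Z_n$. The following hold on $F_n$.

(a) Every path through an untouched candidate is consistent with the answers. So the untouched candidates share a posterior probability $q$ of lying on the path, no node of depth at least $j$ has larger probability, and $1/M_j\le q\le2/k_j$. Since the probabilities at depth $j$ sum to one and are at most $1/2$, we get $L_n\ge r_j/(2k_j)$.

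(b) For $x\in[0,1)$, the uncertainty $u_n(x)$ is the posterior probability that the interval contains $x$. The posterior of the interval is its prior conditioned on an event of probability at least $1/2$. If at most $b_j/2$ queries have fallen in $[0,1)$, at least half the $j$-cells survive, so $u_n\ge p_j/b_j$ on a set of mass at least $1/4$.

*The flat case.* Here the rule spends too few queries on the tree. Apply flatness with $R=256/(p_jr_j)$ to obtain $u$, and let $k_j$ be the power of two in $[128/u,256/u)$. Put $b_j=k_j/r_j$ and $n_j=b_j/128$. Then $u/R\le p_j/b_j\le2/k_j\le u$, so
$$\varphi(2/k_j)\le2\varphi(p_j/b_j).$$

On $F_n$ with $n<n_j$, observation (b) gives $Z_n\ge\varphi(p_j/b_j)/4$. By (a), the next query is a proper descendant of $\omega_{j-1}$ with probability at most $r_j\varphi(2/k_j)/Z_n\le8r_j$.

Let $S$ count the $n<n_j$ for which $F_n$ holds and the next query is such a descendant. Then $\mathbb E[S]\le k_j/16$, so $E\cap\{S<k_j/2\}$ has probability at least $1/8$. On this event, induction shows that $F_n$ holds for all $n\le n_j$. Now (a) gives $L_n\ge r_j/(2k_j)=1/(256n_j)$.

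*The steep case.* Here the rule spends too few queries on the interval. Put $b_j=16p_jk_j$ and $n_j=k_j/2$. By steepness, we can choose a large power of two $k_j$ such that
$$k_j\ge M_{j-1},\qquad b_j\ge4\sum_{i<j}b_i,\qquad \varphi\Big(\frac1{4k_j}\Big)\le\frac{p_jr_j}{4}\,\varphi\Big(\frac1{2k_j}\Big).$$
Each query touches at most one candidate, so $E$ implies $F_n$ for all $n\le n_j$.

Suppose $F_n$ holds. If the node $\omega_{j-1}$ has posterior probability at least $1/2$, then $q\ge1/(2k_j)$, and the untouched candidates have mass at least $r_j/4$. Otherwise that node, of mass $r_j$, has uncertainty at least $qk_j/2\ge1/(2M_{j-1})\ge1/(2k_j)$. In both cases,
$$Z_n\ge\frac{r_j}4\,\varphi\Big(\frac1{2k_j}\Big).$$

Call $x\in[0,1)$ *settled* if, for each $i<j$, its $i$-cell contains an earlier query. By (b), a settled point has
$$u_n(x)\le2\sum_{i\ge j}\frac{p_i}{b_i}\le\frac{4p_j}{b_j}=\frac1{4k_j}.$$
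So on $F_n$, the next query is a settled point with probability at most $p_j$.

Let $S$ now count the $n<n_j$ for which $F_n$ holds and the next query is settled. Then $\mathbb E[S]\le b_j/32$, so $E\cap\{S\le b_j/4\}$ has probability at least $1/8$. Each unsettled query in $[0,1)$ is the first in some $i$-cell with $i<j$, so there are at most $b_j/4$ of those. On this event, (b) therefore gives $L_n\ge p_j/(4b_j)=1/(128n_j)$ for all $n\le n_j$. □

*Proof (Theorem 1, lower bounds).* Suppose $\varphi$ is not power-like. Lemma 4 gives $\mathbb E[L_{n_j}]\ge2^{-11}/n_j$, so statements 2 and 3 fail.

Take any correct algorithm that uses $\varphi$-sampling. Run it with $\varepsilon=2^{-12}/n_j$, and let $\tau$ be its number of requests. Correctness implies $\mathbb E[L_\tau]\le\varepsilon$, so $\mathbb P(L_\tau\ge1/(256n_j))\le1/16$. By Lemma 4, $\mathbb P(\tau>n_j)\ge1/16$. Thus $\mathbb E[\tau]\ge2^{-16}/\varepsilon$ along a sequence of $\varepsilon$ tending to zero. This refutes statement 4 and proves the final claim. □

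## 4 The Size of the Improvement

### 4.1 An Integral Test for Self-Verifying Learning

It is shown in [YHC13] that no single $o(1/\varepsilon)$ function bounds the sample complexity for all priors. Their lower bound holds along a sequence of accuracies. Theorem 1 shows that this restriction is unavoidable, and a variant of their construction identifies the lower bounds that can hold at all small accuracies.

**Theorem 2.** *Let $g:(0,1)\to[0,\infty)$ be nonincreasing. There is a learning problem on which every correct algorithm has $SC\ge g(\varepsilon)$ for all sufficiently small $\varepsilon$ if and only if $\int_0^1g(\varepsilon)\,\mathrm d\varepsilon<\infty$.*

*Proof.* Necessity follows from Theorem 1 applied to QBC.

For sufficiency, we may add $\varepsilon^{-1/2}$ to $g$ and so assume it is unbounded. Let $\varepsilon_i$ be the length of $\{\varepsilon:g(\varepsilon)>2^{i-4}\}$. Then $\sum_{i\ge1}2^i\varepsilon_i\le32\int_0^1g(\varepsilon)\,\mathrm d\varepsilon$. Put $p_i=9\cdot2^i\varepsilon_i$, and choose $i_0$ with $\sum_{i\ge i_0}p_i\le1/2$.

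Let $\mathcal D$ be uniform on $[0,1)$. For each $i\ge i_0$, with probability $p_i$ let the target be a uniformly random dyadic interval of length $2^{-i}$. Otherwise let it be the empty interval.

For small $\varepsilon$, there is $i\ge i_0$ with $2^{i-4}<g(\varepsilon)\le2^{i-3}$, and then $\varepsilon\le\varepsilon_i$. Suppose an algorithm has $SC\le2^{i-3}$. With probability at least $1/4$, the target is empty and at most $2^{i-1}$ labels are requested. On that event the final uncertainty is at least $p_i2^{-i}$ on half of $[0,1)$. The expected error is therefore at least $p_i2^{-i}/8=9\varepsilon_i/8>\varepsilon$, so the algorithm is not correct. □

For example, some prior forces $1/(\varepsilon\ln^2(1/\varepsilon))$ labels at all small $\varepsilon$. No prior on a VC class forces even QBC to use $1/(\varepsilon\ln(1/\varepsilon))$ labels at all small $\varepsilon$.

### 4.2 Polynomial Improvement on Typical Runs

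The expected error in Theorem 2 comes from rare targets. On typical runs, QBC improves on $1/n$ by a power of $n$.

**Theorem 3.** *Fix $d$ and $c\in(0,\frac14]$. As $N\to\infty$, uniformly over learning problems of VC dimension $d$, QBC satisfies*
$$\frac1{\ln N}\sum_{n=N}^{N^2}\frac1n\,\mathbb P\big(\rho(\hat h_n,h^*)>n^{-1-c}\big)\le81cd+o(1).$$

In words, choose a budget $n$ log-uniformly from $[N,N^2]$. For any $\delta\in(0,1)$, the error is at most $n^{-1-\delta/(81d)}$ with probability at least $1-\delta-o(1)$. For passive learning of thresholds with uniform $\mathcal D$ and $\pi$, that probability tends to zero.

*Proof.* The idea is that errors at uncertain points are removed quickly, while correcting a confident error costs the version space a large fraction of its prior mass.

*The mass of the version space.* Let $\sigma$ be the smaller of $N^3$ and the first $n$ with $L_n\le N^{-3}$. Before $\sigma$, each stream point is accepted with probability at least $L_n>N^{-3}$. By Markov's inequality, the first $\sigma$ requests lie among the first $N^7$ stream points with probability at least $1-1/N$.

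By Sauer's lemma, these points divide $\mathbb C$ into at most $N^{8d}$ classes of identically labeling classifiers. The class of $h^*$ has prior mass below $N^{-9d}$ with probability at most $1/N$. Hence
$$G=\{\pi(V_\sigma)\ge N^{-9d}\}\quad\text{has probability at least }1-2/N .$$
Let $\nu$ be the smaller of $\sigma$ and the first $n$ with $\pi(V_n)<N^{-9d}$. On $G$ we have $\nu=\sigma$.

*Errors at uncertain points.* Define
$$a_n=\mathcal D\big(u_n>N^{-1/2},\ \hat h_n\ne h^*\big),\qquad e_n=\int u_n\mathbb 1[u_n>N^{-1/2}].$$
Then $e_n$ is the conditional mean of $a_n$. The next answer contradicts $\hat h_n$ with conditional probability
$$\frac{\int u_n^2(1-u_n)}{\int u_n(1-u_n)}\ge\frac{e_n}{2\sqrt N\,L_n}.$$
Each such answer at least halves $\pi(V_n)$, so the first $\nu$ requests include at most $9d\log_2N+1$ of them. Thus $\mathbb E\sum_{n<\nu}e_n/L_n=O(d\sqrt N\log N)$. Cauchy–Schwarz and Theorem 1 give
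$$\mathbb E\sum_{n<\nu}\sqrt{e_n}=O\big(dN^{1/4}\sqrt{\log N}\big).$$
Using Markov's inequality conditionally, and $\min\{1,z\}\le\sqrt z$, we obtain
$$\sum_{n=N}^{N^2}\frac1n\,\mathbb P\big(n<\nu,\ a_n>\tfrac12n^{-1-c}\big)\le\sqrt2\,N^{(c-1)/2}\,\mathbb E\sum_{n<\nu}\sqrt{e_n}=o(1).\tag{2}$$

*Confident errors.* For $N\le n\le N^2$, let $n'=\lceil nN^{3c}\rceil\le N^3$. Theorem 1 gives $\mathbb E[L_{n'\wedge\sigma}]\le N^{-3}+310d/n'$. The supermartingale property gives $\mathbb E[L_n\mathbb 1[\sigma\le n]]\le N^{-3}$. Therefore
$$\mathbb P\big(\rho(\hat h_{n'\wedge\sigma},h^*)>\tfrac12n^{-1-c}\big)+\mathbb P\big(\sigma\le n,\ \rho(\hat h_n,h^*)>n^{-1-c}\big)\le3N^{2c-1}+620dN^{-c}.\tag{3}$$

Suppose that $G$ holds, that $\rho(\hat h_n,h^*)>n^{-1-c}$, and that none of the events in (2) and (3) occurs for this $n$. Then $n<\sigma$, and some point $x$ with $u_n(x)\le N^{-1/2}$ is misclassified by $\hat h_n$ but not by $\hat h_{n'\wedge\sigma}$. The posterior probability of its true label has risen from at most $N^{-1/2}$ to at least $1/2$. For $N\ge64$, this forces
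$$\pi(V_{n'\wedge\sigma})\le2N^{-1/2}\pi(V_{n\wedge\sigma})\le N^{-1/3}\pi(V_{n\wedge\sigma}).\tag{4}$$

On $G$, at most $27d$ disjoint intervals $[n,n')$ can satisfy (4). Choosing them greedily from the left covers every $n$ that satisfies (4). The sum of reciprocals over each interval is at most $3c\ln N+1/N$. So these $n$ contribute at most $81cd+o(1)$ to the normalized sum. By (2), (3) and the bound on $\mathbb P(G)$, everything else contributes $o(1)$. □

## 5 Application to Transfer Learning

Let $\{\pi_\theta:\theta\in\Theta\}$ be any measurable family of priors on $\mathbb C$, with $\Theta$ a standard Borel space. The family need not be totally bounded. A parameter $\theta$ is drawn from a known distribution $\Lambda$ and is not revealed. Given $\theta$, the targets $h_1^*,h_2^*,\ldots$ are i.i.d. $\pi_\theta$. Each task has its own independent stream. We consider learners who share their data but attend only to their own tasks.

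> **Algorithm 1.** For $t=1,2,\ldots$:
> 1. Let $\hat\pi_t$ be the conditional distribution of $h_t^*$ given all labeled examples from earlier tasks.
> 2. Run QBC on task $t$ with prior $\hat\pi_t$ until the posterior risk is at most $\varepsilon$.
> 3. Return the majority vote $\hat g_t$. Let $\tau_t$ be the number of labels requested.

**Theorem 4.** *Algorithm 1 has $\mathbb E[\rho(\hat g_t,h_t^*)]\le\varepsilon$ for every $t$. For every $\varepsilon'\in(0,\varepsilon)$ and every measurable $\Theta_0$ with $\Lambda(\Theta_0)>0$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\tau_t\mid\theta\in\Theta_0]\le\mathbb E\big[SC(\mathrm{QBC},\varepsilon',\mathcal D,\pi_\theta)\mid\theta\in\Theta_0\big].\tag{5}$$
*If each learner also requests the label of the next stream point after halting, these claims still hold, and in addition*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\rho(\hat g_t,h_t^*)\mid\theta\in\Theta_0]\le\varepsilon.\tag{6}$$

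With no extra labels, then, the learners eventually use no more labels than QBC with the true prior. By Theorem 1, the right side of (5) is $o(1/\varepsilon')$, and its integral over $\varepsilon'\in(0,1)$ is at most $310d$. For a countable family in which every member has positive weight, we may take $\Theta_0$ to be any single parameter.

The accuracy guarantee differs from that of [YHC13], which holds separately for every task and parameter. Ours holds for every task on average over $\theta$. With one extra label per task, it also holds for every $\Theta_0$ on average over tasks.

### 5.1 Proof of Theorem 4

Given the earlier tasks, $h_t^*$ has distribution $\hat\pi_t$. This proves the first claim and lets us apply Theorem 1 to each task. From any posterior, the expected number of further requests is at most $310d/\varepsilon$. Applying Markov's inequality repeatedly gives
$$\mathbb P\big(\tau_t>i\lceil620d/\varepsilon\rceil\big)\le2^{-i}\qquad\text{for all }t,i.\tag{7}$$
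Before halting, a stream point is accepted with probability at least $\varepsilon$. So each task reads at most $310d/\varepsilon^2+1$ stream points in expectation.

*The information gained per task vanishes.* Let $I_T$ be the mutual information between $\theta$ and the labeled data collected in the first $T$ tasks. We show that $I_T=o(T)$.

Fix $m$, and let $\mathcal Z_t=(\mathbb X_t,\mathbb Y_t)$ consist of the first $m$ stream points of task $t$ and their true labels. Condition on all streams, all uniform variables, and $\mathcal Z_1,\ldots,\mathcal Z_T$. The data are then determined by the string of labels requested beyond position $m$ in their respective streams. The possible strings form a prefix-free set, so their entropy is at most their expected length. By (7) and the bound on stream usage, this length is at most $T\eta_m$, where $\eta_m\to0$ does not depend on $T$. Hence
$$I_T\le I(\theta;\mathcal Z_1,\ldots,\mathcal Z_T)+T\eta_m .$$

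By exchangeability, the $T$th increment of the first term is
$$H(\mathbb Y_1\mid\mathbb X_1,\mathcal Z_2,\ldots,\mathcal Z_T)-H(\mathbb Y_1\mid\mathbb X_1,\theta).$$
By the strong law of large numbers, the sequence $\mathcal Z_2,\mathcal Z_3,\ldots$ determines the conditional law of $\mathcal Z_1$ given $\theta$. Since $\mathbb Y_1$ takes finitely many values, martingale convergence shows that the increment tends to zero. Thus $\limsup_TI_T/T\le\eta_m$ for every $m$, as required.

*Little information implies accurate predictions.* Let $\mathcal H$ denote all labeled data up to request $n$ of task $t$. Define
$$p(x)=\mathbb P(h_t^*(x)=+1\mid\mathcal H),\qquad p^\theta(x)=\mathbb P(h_t^*(x)=+1\mid\mathcal H,\theta),\qquad\Delta_{t,n}=\int|p^\theta-p| .$$
Here $p^\theta$ is the prediction obtained by conditioning $\pi_\theta$ on the labels of the current task.

Put $v=p(1-p)$ and $\mu(x)=\mathbb E[\,|p^\theta(x)-p(x)|\mid\mathcal H]$. A $[0,1]$-valued variable with mean $p$ has mean absolute deviation at most $2p(1-p)$, so $\mu\le2v$. Pinsker's inequality gives $\mu^2\le\frac12\mathbb E[\mathrm{kl}(p^\theta,p)\mid\mathcal H]$, where $\mathrm{kl}$ is the binary relative entropy. The next query has density $f=v/\int v\ge4v$. Combining these,
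$$\mu^3\le\tfrac14\,f\;\mathbb E[\mathrm{kl}(p^\theta,p)\mid\mathcal H].$$

Define
$$\delta_{t,n}=\mathbb E\big[\mathbb 1[n<\tau_t]\,\Delta_{t,n}\big],\qquad \iota_{t,n}=\mathbb E\Big[\mathbb 1[n<\tau_t]\int f\,\mathrm{kl}(p^\theta,p)\Big].$$
Jensen's inequality gives $\delta_{t,n}^3\le\iota_{t,n}/4$. The quantity $\iota_{t,n}$ is the conditional information about $\theta$ in label $n+1$ of task $t$. By the chain rule, $\sum_{t\le T}\iota_{t,n}\le I_T$. So for each $n$,
$$\frac1T\sum_{t\le T}\delta_{t,n}\le\Big(\frac{I_T}{4T}\Big)^{1/3}\longrightarrow0.\tag{8}$$

*Comparison with an informed learner.* Run QBC with prior $\pi_\theta$ and accuracy $\varepsilon'$ on the same target, stream and uniform variables. Let $\tau_t^\theta$ be its number of requests. Say that the two runs *separate at $n$* if their first $n$ requests agree, $n<\tau_t$, and the informed learner either halts or makes a different next request.

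Both $\min\{p,1-p\}$ and $p(1-p)$ are 1-Lipschitz in $p$. Hence the informed learner can halt at such a step only if $\Delta_{t,n}>\varepsilon-\varepsilon'$. If it continues, the next requests differ with conditional probability
$$\frac{\int|v-v^\theta|}{\int\max\{v,v^\theta\}}\le\frac{2\Delta_{t,n}}{\varepsilon},\qquad\text{where }v^\theta=p^\theta(1-p^\theta).$$
So separation at $n$ has probability at most $\big(\frac2\varepsilon+\frac1{\varepsilon-\varepsilon'}\big)\delta_{t,n}$.

For every integer $s$,
$$\tau_t\le\tau_t^\theta+s\,\mathbb 1[\text{the runs separate at some }n<s]+(\tau_t-s)_+ .$$
Multiply by $\mathbb 1[\theta\in\Theta_0]$, take expectations, and average over $t\le T$. The middle term vanishes as $T\to\infty$, by (8). The last term then vanishes as $s\to\infty$, by (7). Dividing by $\Lambda(\Theta_0)$ proves (5). This argument applies with or without the extra label.

Finally, the extra query has density $f=1\ge4v$. The derivation of (8) therefore also gives $\frac1T\sum_{t\le T}\mathbb E[\Delta_{t,\tau_t}]\to0$. Given $\theta$ and the data at the halting time, the expected error of $\hat g_t$ is at most $\varepsilon+\Delta_{t,\tau_t}$. This proves (6). □

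## 6 Conclusions

Sampling by posterior uncertainty achieves $o(1/n)$ error for all priors on all VC classes exactly when the acquisition function is power-like. Query by Committee meets this condition. It has total expected error $O(d)$, verifies its own accuracy with an integrable sample complexity, improves polynomially on $1/n$ at most budgets, and obtains the benefit of transfer from its own queries.

These results assume noise-free labels and a correctly specified prior or hyperprior. We have not determined which acquisition functions remain effective without those assumptions, nor the best possible exponent in Theorem 3.
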